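# Calmness of efficient solution maps without Ekeland's principle or the fuzzy sum rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chuong, Kruger and Yao proved that an implicit multifunction defined by a parametric inclusion between Asplund spaces is calm under three assumptions: the unperturbed graph is locally closed, the inclusion is upper Lipschitzian in the parameter, and a certain Fréchet coderivative constant is positive. This yields calmness of efficient solution maps in vector optimization. We give a short proof of their theorem, with the same modulus, directly from the fact that a continuous convex function on an Asplund space has a point of Fréchet differentiability. The substitution $y=tu$ replaces the norm of the residual by a scalar variable, so no sum rule is needed. The required minimizer is constructed with nested balls.

**Key words.** Calmness, implicit multifunction, efficient solution map, Fréchet coderivative, Asplund space, variational principle.

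**AMS subject classifications.** 49J52, 49J53, 49K40, 90C29, 90C31.

## 1 Introduction

This note gives a simpler proof of a stability theorem for parametric vector optimization problems. We begin with the setting.

Let $P$ be a metric space, let $X$ and $Y$ be Banach spaces, and let $f:P\times X\to Y$. Fix a pointed closed convex cone $K\subset Y$.

**Definition 1.1** The set of *efficient points* of $\Omega\subset Y$ is
$$\mathrm{Eff}_K\,\Omega:=\{y\in\Omega\mid (y-K)\cap\Omega=\{y\}\}.$$

The problem of finding the efficient values of $f(p,\cdot)$ gives rise to the *efficient point multifunction* $\mathcal F$ and the *efficient solution map* $\mathcal S$:
$$\mathcal F(p):=\mathrm{Eff}_K\{f(p,x)\mid x\in X\},\qquad \mathcal S(p):=\{x\in X\mid f(p,x)\in\mathcal F(p)\}.\tag{1.1}$$
A multifunction $G:P\rightrightarrows X$ is *calm at* $(\bar p,\bar x)\in\operatorname{gph}G$ *with modulus* $\kappa$ if, for some neighborhood $V$ of $\bar x$ and all $p$ near $\bar p$,
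$$G(p)\cap V\subset G(\bar p)+\kappa\, d(p,\bar p)B_X .$$

The main theorem of Chuong, Kruger and Yao [2, Theorem 3.1], restated as Theorem 3.1 below, gives a coderivative condition for calmness of an implicit multifunction when $X$ and $Y$ are Asplund. It applies in particular to $\mathcal S$. Closely related criteria appear in [10, 11, 12, 17], and Cuong and Kruger [4] give a streamlined account of their common proof. Ekeland's principle [6] is applied to the function $\|y\|$ on the graph, and the resulting sum of nonsmooth terms is split by Fabian's fuzzy sum rule [7].

The sum rule is the deep step of that proof. It is obtained from a smooth renorming of spaces with separable dual, the Borwein–Preiss principle [1], and a separable reduction for Fréchet subdifferentials of lower semicontinuous functions; see [5, 7, 14].

Our proof replaces this whole chain by two elementary steps.

1. We write $y=tu$ and minimize the scalar $t$, keeping $u$ in a ball of radius close to 1. After a perturbation that is differentiable at the minimizer, no nonsmooth sum remains. Varying $(x,y)$ gives a normal to the graph, and varying $t$ bounds its $Y^*$-component from below.
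2. We construct the perturbation as a series of Lipschitz functions, each of which is *affine near the minimizer*. Such a series is automatically Fréchet differentiable there, so no smooth norm is needed.

Apart from basic calculus, the only results we quote are the textbook facts about Asplund spaces stated in Section 2.

Several ingredients have earlier sources. Lemma 2.1 is a one-sided form of a known approximate differentiability lemma going back to Fabian and Preiss [9]; see also [8, 13]. Lemma 2.2 uses the classical Pasch–Hausdorff envelope. Summing successive perturbations is the scheme of Borwein and Preiss [1]. Proposition 2.3 is a form of the known subdifferential variational principle of Mordukhovich and Wang [15], [14, Theorem 2.28]. Weighted product norms are standard in this subject and are used in [2]. What we have not found in the literature is the direct proof of Proposition 2.3 by locally affine perturbations, and the use of the substitution $y=tu$ in place of the sum rule.

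Section 2 fixes notation and proves the variational principle. Section 3 proves the calmness theorem and applies it to $\mathcal S$.

## 2 Preliminaries and auxiliary results

We write $B_r(z)$ for the closed ball with center $z$ and radius $r$, and $B_Z$ for the closed unit ball of a Banach space $Z$. The *Fréchet normal cone* to $\Omega\subset Z$ at $z\in\Omega$ is
$$\widehat N(z;\Omega):=\{z^*\in Z^*\mid \langle z^*,z'-z\rangle\le o(\|z'-z\|)\ \text{ as } z'\to z,\ z'\in\Omega\}.$$
This definition immediately gives Fermat's rule: if $\psi$ is Fréchet differentiable at $z$ and has a local minimum on $\Omega$ there, then $-\nabla\psi(z)\in\widehat N(z;\Omega)$. The *Fréchet coderivative* of $\Phi:X\rightrightarrows Y$ at $(x,y)\in\operatorname{gph}\Phi$ is
$$\widehat D^*\Phi(x,y)(y^*):=\{x^*\in X^*\mid (x^*,-y^*)\in\widehat N((x,y);\operatorname{gph}\Phi)\}.$$

A Banach space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. Equivalently, its separable subspaces have separable duals [16, Theorem 2.34]. The second form shows that the property is preserved by finite products and equivalent norms. We use it only in the following lemma.

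**Lemma 2.1** *Let $Z$ be Asplund, let $g:Z\to\mathbb R$ be $L$-Lipschitz, and let $z\in Z$ and $\varepsilon,s>0$. Then there are $u\in B_s(z)$, $r\in(0,s]$ and $z^*\in Z^*$ with $\|z^*\|\le L$ such that*
$$g(u+k)\ge g(u)+\langle z^*,k\rangle-\varepsilon r\qquad\text{whenever }\|k\|\le r.\tag{2.1}$$

**Proof.** Let $U$ be the interior of $B_s(z)$, and put
$$q(h):=\sup_{v\in U}\ \limsup_{u\to v,\ t\downarrow0}\frac{g(u+th)-g(u)}{t}.$$
The upper limit is Clarke's directional derivative [3]. It is positively homogeneous in $h$ and bounded by $L\|h\|$ in absolute value. Splitting the increment in direction $h+h'$ at $u+th$ shows that it is subadditive. Hence $q$ is sublinear and $L$-Lipschitz. Moreover,
$$g(b)-g(a)\le q(b-a)\qquad(a,b\in U),\tag{2.2}$$
because the Lipschitz function $\tau\mapsto g(a+\tau(b-a))$ on $[0,1]$ has derivative at most $q(b-a)$ wherever the derivative exists.

Let $q$ be Fréchet differentiable at $e$, and put $z^*:=\nabla q(e)$. Then $\|z^*\|\le L$, and for some $\theta>0$,
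$$q(e-h)\le q(e)-\langle z^*,h\rangle+\varepsilon\theta/2\qquad\text{whenever }\|h\|\le\theta.$$
By the definition of $q(e)$, there are $u\in U$ and $t>0$ with
$$g(u+te)\ge g(u)+t\big(q(e)-\varepsilon\theta/2\big).$$
We can take $u$ so close to a point of $U$, and $t$ so small, that $u+te\in U$, $r:=t\theta\le s$ and $B_r(u)\subset U$. For $\|k\|\le r$, inequality (2.2) and the last two estimates give
$$g(u+k)\ge g(u+te)-t\,q(e-k/t)\ge g(u)+\langle z^*,k\rangle-\varepsilon r.\qquad\square$$

The next lemma improves an approximate minimizer by adding a function that is affine near the new point.

**Lemma 2.2** *Let $Z$ be Asplund, let $\varphi:Z\to\mathbb R\cup\{+\infty\}$, and let $L,r,L'>0$. Suppose that $\varphi(z)<\inf\varphi+Lr$. Then there are $z'\in Z$, $r'>0$ and an $L$-Lipschitz function $\pi:Z\to\mathbb R$, affine on $B_{r'}(z')$, such that*
$$\|z'-z\|+2r'<r,\qquad(\varphi+\pi)(z')<\inf(\varphi+\pi)+L'r'.\tag{2.3}$$

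**Proof.** The hypothesis forces $\varphi(z)$ and $\inf\varphi$ to be finite, so
$$g(u):=\inf_{v\in Z}\{\varphi(v)+L\|v-u\|\}$$
is finite and $L$-Lipschitz. Choose $s>0$ with $\varphi(z)-\inf\varphi+(4L+L')s<Lr$. Lemma 2.1 with $\varepsilon:=L'/3$ provides $u$, $z^*$ and a radius $r'\le s$. Pick $z'$ with
$$\varphi(z')+L\|z'-u\|\le g(u)+\varepsilon r'.\tag{2.4}$$
Since $g(u)\le\varphi(z)+Ls$, we have $L\|z'-u\|\le\varphi(z)-\inf\varphi+(L+L')s$. Together with $\|u-z\|+2r'\le3s$, this gives the first inequality in (2.3).

Define
$$\pi(z'+h):=\inf_{\|k\|\le r'}\{L\|h-k\|-\langle z^*,k\rangle\}\qquad(h\in Z).$$
This function is $L$-Lipschitz. Since $\|z^*\|\le L$, it equals $-\langle z^*,h\rangle$ when $\|h\|\le r'$. For $h\in Z$ and $\|k\|\le r'$, the definition of $g$, followed by (2.1) and (2.4), gives
$$\varphi(z'+h)+L\|h-k\|\ \ge\ g(u+k)-L\|z'-u\|\ \ge\ \varphi(z')+\langle z^*,k\rangle-2\varepsilon r'.$$
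Subtract $\langle z^*,k\rangle$ and take the infimum over $k$ and $h$. This yields $\inf(\varphi+\pi)\ge\varphi(z')-2\varepsilon r'$. As $\pi(z')=0$ and $2\varepsilon<L'$, the second inequality in (2.3) follows. $\square$

**Proposition 2.3** *Let $Z$ be Asplund, let $\varphi:Z\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and let $L,r>0$. Suppose that $\varphi(z_0)<\inf\varphi+Lr$. Then there are a point $\hat z$ with $\|\hat z-z_0\|<r$ and an $L$-Lipschitz function $\pi:Z\to\mathbb R$, Fréchet differentiable at $\hat z$, such that $\varphi+\pi$ attains its minimum at $\hat z$.*

**Proof.** Put $r_0:=r$. Choose $L_n>0$ with $\sum_{n\ge0}L_n\le L$ and $\varphi(z_0)<\inf\varphi+L_0r_0$. Repeated use of Lemma 2.2 gives balls $B_n:=B_{r_n}(z_n)$ and $L_n$-Lipschitz functions $\pi_n$, affine on $B_{n+1}$, such that $B_{n+1}\subset\operatorname{int}B_n$, $r_{n+1}<r_n/2$, and
$$\varphi_n(z_n)<\inf\varphi_n+L_nr_n,\qquad\text{where }\varphi_n:=\varphi+\pi_0+\dots+\pi_{n-1}.\tag{2.5}$$
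The balls have a common point $\hat z$, which is interior to each of them. Adding constants, which does not affect (2.5), we may assume that $\pi_n(\hat z)=0$. Then $\pi:=\sum_n\pi_n$ converges pointwise and is $L$-Lipschitz.

For every $z\in Z$, (2.5) gives
$$\varphi(z_n)-Lr_n\le\varphi_n(z_n)\le\varphi_n(z)+Lr_n.$$
Letting $n\to\infty$ and using lower semicontinuity, we obtain $\varphi(\hat z)\le\varphi(z)+\pi(z)$. Since $\pi(\hat z)=0$, the point $\hat z$ is a minimizer.

Finally, put $z^*:=\sum_n\nabla\pi_n(\hat z)$. The functions $\pi_0,\dots,\pi_{m-1}$ are affine on the neighborhood $B_m$ of $\hat z$, so
$$|\pi(\hat z+h)-\langle z^*,h\rangle|\le2\|h\|\sum_{n\ge m}L_n\qquad\text{whenever }\hat z+h\in B_m.$$
As $m$ is arbitrary, $z^*$ is the Fréchet derivative of $\pi$ at $\hat z$. $\square$

## 3 Calmness of the efficient solution map

We first treat general implicit multifunctions and then return to (1.1). Given $F:P\times X\rightrightarrows Y$, write $F_p:=F(p,\cdot)$ and
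$$G(p):=\{x\in X\mid0\in F(p,x)\}.\tag{3.1}$$
The regularity constant of [2], with the convention $\inf\emptyset=+\infty$, is
$$
\begin{aligned}
c[F_{\bar p}](\bar x,0):=\lim_{\delta\downarrow0}\ \inf\big\{\|x^*\|\ \big|\ &x^*\in\widehat D^*F_{\bar p}(x,y)(y^*),\ x\in B_\delta(\bar x)\setminus F_{\bar p}^{-1}(0),\\
&y\in F_{\bar p}(x)\cap B_\delta(0),\ \|y^*\|=1,\ \big|\langle y^*,y\rangle-\|y\|\big|<\delta\big\}.
\end{aligned}\tag{3.2}
$$

**Theorem 3.1** ([2, Theorem 3.1]) *Let $X$ and $Y$ be Asplund, let $P$ be a metric space, and let $0\in F(\bar p,\bar x)$. Assume that, for some $\delta>0$ and $\ell>0$:*

(i) *the set $A:=\operatorname{gph}F_{\bar p}\cap\big(B_\delta(\bar x)\times B_\delta(0)\big)$ is closed;*

(ii) *$F(p,x)\subset F(\bar p,x)+\ell\,d(p,\bar p)B_Y$ for all $x\in B_\delta(\bar x)$ and $p\in B_\delta(\bar p)$;*

(iii) *$c[F_{\bar p}](\bar x,0)>0$.*

*Then $G$ is calm at $(\bar p,\bar x)$ with modulus $\ell/c$ whenever $0<c<c[F_{\bar p}](\bar x,0)$.*

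**Proof.** Fix $\gamma$ with $c<\gamma<c[F_{\bar p}](\bar x,0)$. Conditions (i) and (ii) persist when $\delta$ decreases. If $\|y^*\|=1$ and $\|y\|\le\delta$, then $\big|\langle y^*,y\rangle-\|y\|\big|<3\delta$ automatically. Using (3.2) with $3\delta$, and positive homogeneity, we may therefore assume that
$$(x,y)\in A,\quad 0\notin F_{\bar p}(x),\quad x^*\in\widehat D^*F_{\bar p}(x,y)(y^*)\quad\Longrightarrow\quad\gamma\|y^*\|\le\|x^*\|.\tag{3.3}$$
Choose $\varepsilon>0$ so small that $L:=c+\varepsilon$ satisfies
$$L(1+\varepsilon)<\gamma(1-\varepsilon L).\tag{3.4}$$
Then choose $\rho\in(0,\delta/2)$ with $(c+1/\varepsilon)(1+\varepsilon)\rho<\delta$.

The calmness inclusion is trivial for $p=\bar p$. So let $0<d(p,\bar p)\le\min\{\delta,c\rho/\ell\}$ and $x_0\in G(p)\cap B_\rho(\bar x)$. Put $r:=(\ell/c)\,d(p,\bar p)\le\rho$. It suffices to find $x\in G(\bar p)$ with $\|x-x_0\|\le r$. By (ii), there is $y_0\in F_{\bar p}(x_0)$ with $\|y_0\|\le cr$. In particular, $(x_0,y_0)\in A$.

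Give the Asplund space $X\times\mathbb R\times Y$ the norm $\max\{\|x\|,\ \varepsilon|t|,\ r\|u\|/\varepsilon\}$, and define
$$\varphi(x,t,u):=\begin{cases}t,&\text{if }t\ge0\text{ and }(x,tu)\in A,\\+\infty,&\text{otherwise.}\end{cases}$$
This function is nonnegative, and it is lower semicontinuous by (i). Its value at $z_0:=(x_0,\,cr,\,y_0/(cr))$ is $cr<Lr$. Proposition 2.3 therefore gives an $L$-Lipschitz function $\pi$ and a minimizer $(x,t,u)$ of $\varphi+\pi$, at which $\pi$ has a Fréchet derivative $(x^*,t^*,u^*)$. By the choice of norm,
$$\|x-x_0\|<r,\quad 0\le t<(c+1/\varepsilon)r,\quad\|u\|<1+\varepsilon,\quad\|x^*\|\le L,\quad|t^*|\le\varepsilon L.\tag{3.5}$$
Put $y:=tu$. Then $(x,y)\in A$, $\|x-\bar x\|<\delta$ and $\|y\|<\delta$. Thus $A$ coincides with $\operatorname{gph}F_{\bar p}$ near $(x,y)$.

Suppose that $0\notin F_{\bar p}(x)$. Then $t>0$, and we may put $y^*:=u^*/t$. We apply Fermat's rule twice.

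- *Fix $t$.* The function $(x',y')\mapsto\pi(x',t,y'/t)$ attains its minimum over $A$ at $(x,y)$, where its derivative is $(x^*,y^*)$. Hence $-x^*\in\widehat D^*F_{\bar p}(x,y)(y^*)$.
- *Fix $(x,y)$.* The function $s\mapsto s+\pi(x,s,y/s)$ attains its minimum over $s>0$ at $s=t$. Hence $\langle y^*,u\rangle=1+t^*$.

Now (3.3) and (3.5) give
$$\gamma(1-\varepsilon L)\le\gamma\langle y^*,u\rangle\le\gamma\|y^*\|(1+\varepsilon)\le L(1+\varepsilon),$$
which contradicts (3.4). So $x\in G(\bar p)$, and $\|x-x_0\|<r$ by (3.5). $\square$

**Remark 3.2** The proof uses Proposition 2.3 only to obtain a Fréchet subgradient of $\varphi$, of norm at most $L$, at a point within distance $r$ of $z_0$. A reader willing to quote the subdifferential variational principle [14, Theorem 2.28] can therefore skip all the proofs in Section 2.

**Remark 3.3** As the derivation of (3.3) shows, the last constraint in (3.2) does not affect the value of the constant. Some related criteria [12, 17] instead restrict $y^*$ to lie near the set of norming functionals of $y$. That is a different hypothesis from the one in Theorem 3.1, and we make no claim about those criteria.

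For the vector optimization problem, put
$$H(p,x):=\mathcal F(p)-f(p,x).$$

**Theorem 3.4** ([2, Theorem 3.5]) *Let $X$ and $Y$ be Asplund, let $P$ be a metric space, and let $\bar x\in\mathcal S(\bar p)$. Assume that conditions* (i)–(iii) *of Theorem 3.1 hold with $H$ in place of $F$. Then $\mathcal S$ is calm at $(\bar p,\bar x)$ with modulus $\ell/c$ whenever $0<c<c[H_{\bar p}](\bar x,0)$.*

**Proof.** By (1.1), $\mathcal S(p)=\{x\in X\mid0\in H(p,x)\}$, so Theorem 3.1 applies. $\square$

We close with a scalar version of [2, Example 3.10], which shows that the modulus cannot be lowered in general.

**Example 3.5** Take $P=X=Y=\mathbb R$, $K=[0,\infty)$, $f(p,x)=|x-p|$ and $\bar p=\bar x=0$. Then $H(p,x)=\{-|x-p|\}$, so (i) holds, and (ii) holds with $\ell=1$. For $x\ne0$,
$$\widehat D^*H_0(x,-|x|)(y^*)=\{-\operatorname{sign}(x)\,y^*\},$$
so $c[H_0](0,0)=1$. Theorem 3.4 gives calmness with every modulus greater than 1. Since $\mathcal S(p)=\{p\}$, no modulus less than 1 is possible.
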